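# Why Is Accuracy on the Line Exceptional? A Proof by Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

A benchmark has *accuracy on the line* when the probit accuracies of classifiers in-distribution (ID) and out-of-distribution (OOD) are proportional. Salaudeen, Chiou, Weng, and Koyejo (2025) state that the shifts with both exact accuracy on the line and a reversed spurious correlation form a Lebesgue null set. Their argument uses three lemmas on concentration and the probit transform. We replace these with one identity: rescaling the shifted features has the same effect as rescaling a classifier's spurious weights. **Contributions.** (i) We prove the theorem by showing that each ray of shifts contains at most one shift with exact accuracy on the line. (ii) The printed statement leaves two conventions implicit. We specify them and show that the statement is false if either is simply dropped. (iii) We give short arguments for arbitrary parametrizations of the shifts, under conditions that exclude the counterexamples.

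## 1 Introduction

A benchmark for robustness to spurious correlations should penalize classifiers that use them. Suppose that cows appear on grass and camels on sand during training. If the backgrounds are exchanged at test time, reliance on the background helps ID and hurts OOD. On many benchmarks, however, ID and OOD accuracy rise together (Miller et al., 2021).

Salaudeen et al. (2025), henceforth SCWK, interpret this pattern as a sign of a misspecified benchmark. Their main result (Theorem 3) says that spurious correlation reversal and exact accuracy on the line coexist only on a null set of shift matrices. They approach it by estimating how much a shift changes accuracy. This prompts a question: *Are any estimates needed?*

They are not. Doubling the test backgrounds has the same effect as doubling every classifier's background weight. If both the original and the doubled shift lay on the line, that change of weight could never affect ID accuracy. Repeated doubling and halving then shows that every classifier performs at chance.

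### 1.1 Our Contributions

- We prove the measure-zero theorem for linear and nonlinear shifts, at every confidence level and without tail bounds (Theorem 1).
- We treat arbitrary parametrizations of the shifts and bound how close a well-specified benchmark can come to the line (Theorem 2).
- We give counterexamples to two stronger readings of the printed statement (Propositions 1–2).

## 2 Theoretical Analysis: Rescaling Spurious Features

### 2.1 Preliminaries

Let $Y\in\{\pm1\}$ be the label, $Z_{\rm dg}\in\mathbb R^k$ the domain-general features, and $Z_{\rm spu}\in\mathbb R^l$ the spurious features. As in SCWK's proofs, we absorb the label into the features, writing $U=YZ_{\rm dg}$ and $Z=YZ_{\rm spu}$. A *classifier* is a nonzero vector $w=(u,v)\in\mathbb R^k\times\mathbb R^l$. It is *domain-general* if $v=0$.

A *shift* $\phi:\mathbb R^l\to\mathbb R^l$ replaces $Z$ by $\phi(Z)$ and leaves $(U,Y)$ unchanged. The two accuracies are
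$$
\operatorname{acc}_{\rm ID}(u,v)=\Pr(u^\top U+v^\top Z>0),\qquad
\operatorname{acc}_{\phi}(u,v)=\Pr(u^\top U+v^\top\phi(Z)>0).
$$
With $\Phi$ the standard normal distribution function, their probits are
$$
x(w)=\Phi^{-1}(\operatorname{acc}_{\rm ID}(w)),\qquad y_\phi(w)=\Phi^{-1}(\operatorname{acc}_{\phi}(w)).
$$

**Definition 1 (Accuracy on the Line).** A shift $\phi$ is on the line with slope $a\in\mathbb R$ and tolerance $\epsilon\ge0$ if
$$
|y_\phi(w)-a\,x(w)|\le\epsilon\quad\text{for every classifier }w. \tag{L}
$$

The inequality is the one displayed in SCWK's Theorem 3. The quantifier over classifiers comes from their Definition 6, which that display cites.

**Assumption 1 (No Ties).** Every classifier has $\Pr(u^\top U+v^\top Z=0)=0$ and ID accuracy in $(0,1)$.

**Assumption 2 (Nontrivial Task).** Some classifier has ID accuracy other than $1/2$. In the degenerate case $a=0$, we take this classifier to be domain-general.

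Assumption 1 is weaker than the margin condition and accuracy bounds that SCWK impose on classifiers in their Appendix A.6. Without the first sentence of Assumption 2, all classifiers would be optimal, whereas their Definition 4 has the optimum use spurious features. The second sentence does not affect the two regimes they study, $a>0$ and $a<0$.

**Analysis Setting.** Following SCWK, $Z$ has mean $\mu$ and sub-Gaussian parameter $\kappa$. The shift $\phi$ is $L_\phi$-Lipschitz, and $\phi(Z)$ is taken to have mean $M\mu$ and sub-Gaussian parameter $L_\phi\kappa$. Let $w_*=(u_*,v_*)$ maximize ID accuracy. For $\delta\in(0,1)$, *spurious correlation reversal* is the condition
$$
v_*^\top M\mu+L_\phi\kappa\|v_*\|_2\sqrt{2\log(1/\delta)}<0. \tag{R}
$$

The matrix $M$ fixes only the OOD mean, so it does not determine OOD accuracy. To define a set of matrices by (L), one must say which shift each matrix represents.

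**Definition 2 (Shift Family).** A *shift family* assigns to each $M\in\mathbb R^{l\times l}$ a shift $\phi_M$ as above, with $\mathbb E\phi_M(Z)=M\mu$ and $(M,z)\mapsto\phi_M(z)$ Borel. It is *homogeneous* if $\phi_{sM}=s\phi_M$ for all $s>0$.

The family $\phi_M(z)=Mz$ in SCWK's simulations is homogeneous. So is $\phi_M=M\psi$ for any nonlinear Lipschitz $\psi$ with $\mathbb E\psi(Z)=\mu$. Homogeneity constrains only how shifts are indexed. Any shift $\phi$ with matrix $M_0\ne0$ belongs to a homogeneous family: put $\phi_{sM_0}=s\phi$ and use linear shifts off that ray.

### 2.2 Main Results

**Overview.** The proofs use two identities, both immediate from the definition of accuracy:
$$
y_{s\phi}(u,v)=y_\phi(u,sv), \tag{1}
$$
$$
y_\phi(u,0)=x(u,0). \tag{2}
$$
The first allows at most one shift per ray to lie exactly on the line. The second determines the slope whenever a domain-general classifier beats chance.

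Given a shift family, $a\in\mathbb R$, and $\delta\in(0,1)$, define
$$
\mathcal W_\epsilon=\{M\in\mathbb R^{l\times l}:\ \phi_M\text{ satisfies (R) and (L)}\}.
$$
Our first result is SCWK's Theorem 3, with the quantifier and the parametrization made explicit.

**Theorem 1 (Reversal and Exact Accuracy on the Line Almost Never Coexist).** *Under Assumptions 1–2, for every homogeneous shift family:*

*(i) $\mathcal W_0$ has Lebesgue measure zero in $\mathbb R^{l\times l}$.*

*(ii) $\mathcal W_\epsilon\subseteq\mathcal W_{\epsilon'}$ whenever $0\le\epsilon\le\epsilon'$.*

The complete proof is in Appendix A.1.

**Remark 1.** The proof uses neither (R), nor sub-Gaussianity, nor Lipschitz continuity. It needs (L) only for almost every classifier, so the result also holds if (L) is required only of classifiers that use both kinds of features. It is unchanged if the shift acts before the label is absorbed.

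**Remark 2.** SCWK's Definition 6 puts the slope on the other term, as $x-a\,y_\phi$. At $\epsilon=0$, Assumption 2 forces $a\neq0$ in that form, and Theorem 1 applies with slope $1/a$.

Homogeneity can be exchanged for a mild condition on $\delta$ or for a bias term. We can also work directly with SCWK's definition of a *well-specified* shift: the best domain-general classifier outperforms $w_*$ OOD.

**Theorem 2 (Arbitrary Shift Families).** *Suppose that Assumption 1 holds and that a domain-general classifier $g$ has $q=x(g)>0$. For every shift family and every $a\in\mathbb R$:*

*(i) If $v_*=0$ or $\delta\le\operatorname{acc}_{\rm ID}(0,v_*)$, then $\mathcal W_0$ is empty.*

*(ii) If one coordinate of $Z_{\rm dg}$ is the constant $1$, then for every $\delta$ the set $\mathcal W_0$ is null and contained in $\{M:M\mu=\mu\}$.*

*(iii) Let $p=x(w_*)$. A shift with $\operatorname{acc}_\phi(w_*)<\operatorname{acc}_\phi(g)$ can satisfy (L) only if*
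$$
\epsilon>\frac{q(p-q)}{p+q}.
$$

The proof is in Appendix A.2. Part (i) covers all $\delta\le1/2$ when the spurious part of $w_*$ alone is at least as good as chance ID. Since $p\ge q$, part (iii) shows that no well-specified shift is exactly on the line.

## 3 Accuracy on the Line and Related Work

The setting and the statement of Theorem 1 are due to SCWK, following related work by Salaudeen, Chiou, and Koyejo (2024). SCWK's argument, in their Appendices A.4–A.6, is the only earlier one we know. It aims at the inclusion that appears in Theorem 2(ii).

Miller et al. (2021) derive an approximate probit line in a Gaussian model, where the slope reflects a rescaling of signal and noise. Mania and Sra (2020) explain linear trends through similarity between classifiers. Closest in approach are LeJeune, Liu, and Heckel (2022), who also deduce constraints from a risk relation holding across a family of predictors. Teney et al. (2023) show that spurious features can produce inverse trends.

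Our tools are classical. Theorem 1 uses the familiar fact that a continuous function invariant under a contraction $t\mapsto st$ is constant. Theorem 2 uses the Chernoff bound, as SCWK's Theorem 1 does, and the tail-integral formula for a mean. The example in Proposition 1 is a variant of ColoredMNIST (Arjovsky et al., 2019). Li (2026) describes the piecewise constant accuracy of a closely related two-feature model.

## 4 Counterexamples to Stronger Readings

One could read SCWK's display as imposing (L) on $w_*$ alone, or as allowing any assignment of shifts to matrices. Both readings are false. The examples below have bounded, informative, non-redundant features and $v_*^\top\mu>0$. They also satisfy SCWK's margin condition and accuracy bounds.

**Proposition 1 (One Classifier Is Not Enough).** *For every $\delta\in(0,1)$, there are a distribution with $k=l=1$ and a slope $a>0$ such that an interval of linear shifts $\phi_M(z)=Mz$ satisfies both (R) and $y_{\phi_M}(w_*)=a\,x(w_*)$.*

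**Proposition 2 (The Parametrization Matters).** *There are a distribution with $k=l=1$ and a non-homogeneous shift family for which $[-2,-1]\subseteq\mathcal W_0$ when $a=1$ and $\delta=0.999$.*

The constructions are in Appendices A.3–A.4.

### 4.1 Discussion

The original argument uses only one classifier and no property of the parametrization, so these examples show that it has gaps. The lower bound on the accuracy change in its Lemma 5 is attributed to concentration without a derivation. In Proposition 2, the mean reverses while no accuracy changes at all. The final passage to $\epsilon=0$ also discards a term proportional to $|1-a|$. The intended message about benchmarks survives, by Theorem 1 and Theorem 2(iii).

### Limitations and Future Work

Like the original theorem, our results concern population accuracies of binary linear classifiers and lines through the origin on the probit scale. They do not by themselves justify a threshold on the Pearson correlation of finitely many trained models. That would require assumptions on how the models are sampled.

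## 5 Conclusion

Exact accuracy on the line is exceptional because it does not survive a rescaling of the shifted spurious features. Each ray of shifts therefore contains at most one shift on the line, and the measure-zero theorem follows by integrating over rays.

## References

- M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
- M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.
- D. LeJeune, J. Liu, and R. Heckel. Monotonic risk relationships under distribution shifts for regularized risk minimization. arXiv:2210.11589, 2022.
- H. Li. Separating shortcut transition from cross-family OOD failure in a minimal model. arXiv:2605.12945, 2026.
- H. Mania and S. Sra. Why do classifier accuracies show linear trends under distribution shift? arXiv:2012.15483, 2020.
- J. Miller et al. Accuracy on the line: On the strong correlation between out-of-distribution and in-distribution generalization. *ICML*, 2021.
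- O. Salaudeen, N. Chiou, and S. Koyejo. On domain generalization datasets as proxy benchmarks for causal representation learning. *NeurIPS Causal Representation Learning Workshop*, 2024.
- O. Salaudeen, N. Chiou, S. Weng, and S. Koyejo. Are domain generalization benchmarks with accuracy on the line misspecified? arXiv:2504.00186, 2025.
- E. Schlemm. The Kearns–Saul inequality for Bernoulli and Poisson-binomial distributions. arXiv:1405.4496, 2014.
- D. Teney, Y. Lin, S. J. Oh, and E. Abbasnejad. ID and OOD performance are sometimes inversely correlated on real-world datasets. *NeurIPS*, 2023.

## A Proofs

### A.1 Proof of Theorem 1: Reversal and Exact Accuracy on the Line Almost Never Coexist

Part (ii) holds because increasing $\epsilon$ weakens (L). If $a=0$, then $\mathcal W_0$ is empty by (2) and Assumption 2. So let $a\ne0$, and set
$$
E=\{M:\ y_{\phi_M}(w)=a\,x(w)\text{ for almost every }w\}.
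$$
This set contains $\mathcal W_0$ and is Borel by Tonelli's theorem. By polar coordinates, it is null if it meets each open ray from the origin at most once.

Suppose instead that $M$ and $sM$ both lie in $E$, with $0<s<1$. By homogeneity and (1), for almost every $(u,v)$,
$$
a\,x(u,v)=y_{s\phi_M}(u,v)=y_{\phi_M}(u,sv)=a\,x(u,sv).
$$
Since there are no ties, $x$ is odd, and it is continuous by dominated convergence. Hence $x(u,v)=x(u,sv)$ for every classifier. Positive multiples of a classifier have the same accuracy, so iteration gives
$$
x(u,s^nv)=x(u,v)=x(s^nu,v)\qquad(n\ge1).
$$
Letting $n\to\infty$, we obtain $x(u,0)=x(u,v)=x(0,v)$ for all $u\ne0$ and $v\ne0$. Thus $x$ is constant. Being odd, it is zero, which contradicts Assumption 2. ∎

### A.2 Proof of Theorem 2: Arbitrary Shift Families

For (i) and (ii), let $M\in\mathcal W_0$ and $\phi=\phi_M$. Condition (R) forces $v_*\ne0$ and $\mu\ne0$. Applying (L) and (2) to $g$ gives $q=aq$. Therefore $a=1$ and
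$$
\operatorname{acc}_\phi(w)=\operatorname{acc}_{\rm ID}(w)\quad\text{for every classifier }w. \tag{3}
$$

(i) A variable with mean $m<0$ and sub-Gaussian parameter $\sigma$ is positive with probability at most $e^{-m^2/(2\sigma^2)}$, read as $0$ if $\sigma=0$. Apply this to $v_*^\top\phi(Z)$, with $m=v_*^\top M\mu$ and $\sigma=L_\phi\kappa\|v_*\|_2$. By (R),
$$
\operatorname{acc}_\phi(0,v_*)<\delta\le\operatorname{acc}_{\rm ID}(0,v_*),
$$
contradicting (3).

(ii) Apply (3) to the classifier with spurious weight $v\ne0$, weight $-b$ on the constant feature, and all other weights zero. Integrating over $b$ gives
$$
0=\int_{\mathbb R}\mathbb E\big[\mathbf 1\{v^\top\phi(Z)>bY\}-\mathbf 1\{v^\top Z>bY\}\big]\,db=v^\top(M\mu-\mu).
$$
Fubini's theorem applies because the absolute difference of the indicators integrates to $|v^\top\phi(Z)-v^\top Z|$, which has finite mean. Hence $M\mu=\mu$. Since $\mu\ne0$, this equation defines a proper affine subspace, which is null.

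(iii) We have $y_\phi(w_*)<y_\phi(g)=q$. Applying (L) to $g$ and $w_*$ yields
$$
(p+q)\epsilon\ge p(q-aq)-q\big(y_\phi(w_*)-ap\big)=q\big(p-y_\phi(w_*)\big)>q(p-q).\qquad∎
$$

### A.3 Proof of Proposition 1: One Classifier Is Not Enough

Take $Y,U,Z$ independent, with $Y$ a uniform sign. Let $U$ be uniform on $[1,2]$ with probability $3/4$, and uniform on $[-2,-1]$ otherwise. Let $Z=1$ with probability $1-\eta$ and $Z=-1$ otherwise, where $0<\eta<1/4$.

The observed features $YU$ and $YZ$ are conditionally independent noisy views of $Y$, so they are informative and non-redundant. They favor their own signs with likelihood ratios $3$ and $(1-\eta)/\eta>3$, respectively. The Bayes rule thus follows the spurious feature. So does $w_*=(1,3)$, which is therefore optimal, with accuracy $1-\eta$. For $M\ne0$, all ID and OOD accuracies lie in $[\eta,1-\eta]$. Every score has a bounded density or is bounded away from zero, which gives the margin condition.

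The Kearns–Saul inequality (Kearns and Saul, 1998; Schlemm, 2014) states that
$$
\mathbb E e^{\lambda(Z-\mu)}\le e^{\kappa^2\lambda^2/2}\quad(\lambda\in\mathbb R),\qquad
\kappa^2=\frac{2(1-2\eta)}{\log((1-\eta)/\eta)}.
$$
Choose $\eta$ small enough that $\kappa\sqrt{2\log(1/\delta)}<\mu=1-2\eta$. Since $L_{\phi_M}=|M|$, condition (R) holds for all $M<0$.

For $-1/3<M<0$, the OOD score $U+3MZ$ has the sign of $U$, so $\operatorname{acc}_{\phi_M}(w_*)=3/4$. The whole interval satisfies $y_{\phi_M}(w_*)=a\,x(w_*)$ with $a=\Phi^{-1}(3/4)/\Phi^{-1}(1-\eta)>0$. ∎

### A.4 Proof of Proposition 2: The Parametrization Matters

Let $Z$ be uniform on $\{-1,1,2\}$, so $\mu=2/3$. Given $Z$, let $G$ be uniform on $[-1,2]$ if $Z=1$, and uniform on $[-1,1]$ otherwise. Put $U=ZG$, and let $Y$ be an independent uniform sign. With $r=2M-1$, let $\phi_M$ interpolate linearly between
$$
\phi_M(-1)=-r,\qquad\phi_M(1)=1,\qquad\phi_M(2)=2r,
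$$
and extend it by its endpoint values outside $[-1,2]$. Then $\mathbb E\phi_M(Z)=(1+r)/3=M\mu$.

*Accuracy on the line.* Suppose $r\ne0$. On $\{Z=-1\}$ and $\{Z=2\}$, the OOD score is $Z(uG+rv)$. The second factor is almost surely nonzero and has the same law on both events. The two conditional accuracies therefore sum to one, and
$$
\operatorname{acc}_{\phi_M}(u,v)=\tfrac13+\tfrac13\Pr(uG+v>0\mid Z=1).
$$
This does not depend on $r$, and $r=1$ gives the ID distribution. So (L) holds with $a=1$ and $\epsilon=0$. All accuracies lie in $[1/3,2/3]$, and $w_*=(1,1)$ is optimal.

*Reversal.* For $M\in[-2,-1]$, the interpolating slopes are $M$ and $4M-3$, so $L_{\phi_M}\le7|M|$. By Hoeffding's lemma, a variable confined to an interval of length $c$ has sub-Gaussian parameter $c/2$. We may thus take $\kappa=3/2$ for $Z$ and $L_{\phi_M}\kappa$ for $\phi_M(Z)$. At $\delta=0.999$ we have $\sqrt{2\log(1/\delta)}<1/20$. The left side of (R) is therefore at most
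$$
|M|\left(-\tfrac23+\tfrac{21}{40}\right)<0.
$$

*Remaining hypotheses.* The classifiers $(1,0)$ and $(0,1)$ have accuracies $5/9$ and $2/3$, so both features are informative. Given $Z_{\rm spu}=1$, both labels are possible, but $Z_{\rm dg}>1$ forces $Y=1$. Given a value of $Z_{\rm dg}$ in $(-1,1)$, both labels are possible, but $Z_{\rm spu}=2$ forces $Y=1$. Hence neither feature is redundant. The margin condition holds as in Appendix A.3. ∎
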